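# STRONG DUALITY FOR STABLE CONVEX PROGRAMS: A PROOF ONE CONSTRAINT AT A TIME

Claude

*Autonomous unpublished manuscript*

**Summary.** Geoffrion's strong duality theorem applies to every stable convex program with finitely many inequality constraints. We give a short, self-contained proof of all four of its conclusions, with no added hypothesis.

Stability means that the constraints can be replaced by penalty terms without lowering the optimal value. A comparison of two ratios shows that any one penalty term can then be replaced by a Lagrangean term. Doing this once for each constraint solves the dual problem. The proof uses no separation theorem, no compactness argument, and not even the convexity of the perturbation function.

**CONTENTS**

1. Introduction
2. Fundamental results
3. Proof of the strong duality and optimality theorems
4. Geometrical interpretation and an example
5. Additional results
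6. Relations to previous proofs
7. Opportunities for further research

## 1. Introduction

**1.1. Objective.** The central result of Geoffrion's study of nonlinear duality is the strong duality theorem [7, Theorem 3]. Its usual proofs pass from the program to an auxiliary convex set or function, apply a separation or extension theorem there, and translate the outcome back. Our aim is to remove both the auxiliary object and the imported theorem. We work with the given functions, and need nothing beyond the definition of convexity and the least upper bound property of the real numbers.

**1.2. The primal and dual programs.** *Throughout, $X$ is a nonempty convex subset of a real vector space, and $f,g_1,\dots,g_m$ are real-valued convex functions on $X$.* The space is $R^n$ in [7], but its dimension will play no part. With $g=(g_1,\dots,g_m)^t$, the primal program is

$$\text{(P)}\qquad \underset{x\in X}{\text{Minimize}}\ \ f(x)\quad\text{subject to}\quad g(x)\le 0,$$

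and its dual is

$$\text{(D)}\qquad \underset{u\ge 0}{\text{Maximize}}\ \ d(u),\qquad\text{where}\quad d(u)=\inf_{x\in X}\,[f(x)+u^tg(x)].$$

We do not assume that $X$ is closed, that the functions are continuous, or that (P) has a strictly feasible point. An optimal solution of (P) is assumed only in Theorem 1.

**1.3. Preview and summary of results.** Section 2 states the optimality, weak duality and strong duality theorems, numbered as in [7].

Section 3 contains the proof. If (P) is stable with optimal value $p$, then for some $M>0$

$$f+M\max(g_1,0)+\cdots+M\max(g_m,0)\ge p\quad\text{on }X.$$

Lemma 1 exchanges one term $M\max(g_k,0)$ for a term $u_kg_k$ with $u_k\ge 0$, preserving the inequality. The left-hand side is still a sum of convex functions, so the lemma applies again. After $m$ exchanges we have $f+u^tg\ge p$, and the four conclusions follow from the definitions.

The later sections are not needed for the proof. Section 4 shows by example why the constraints awaiting their turn are kept as penalties. Section 5 derives the penalty inequality from a local form of stability and from Slater's condition, when $p$ is finite, and identifies the dual solution produced. Section 6 credits the ingredients and compares the argument with earlier ones.

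**1.4. Notation.** A superscript $t$ denotes transposition, and vector inequalities are componentwise. We write $a^+=\max(a,0)$ and $\|y\|_1=\sum_i|y_i|$. The $i$th unit vector is $e_i$. An infimum over the empty set is $+\infty$.

## 2. Fundamental results

**2.1. Definitions.** The terminology is that of [7].

DEFINITION 1. The *perturbation function* is
$$v(y)=\inf\{f(x):x\in X,\ g(x)\le y\},\qquad y\in R^m.$$
We write $p=v(0)$ for the optimal value of (P). When $p$ is finite, $\gamma$ is a *subgradient* of $v$ at $0$ if $v(y)\ge p+\gamma^ty$ for every $y$.

DEFINITION 2. Program (P) is *stable* if $p$ is finite and, for some $M>0$,
$$v(y)\ge p-M\|y\|_1\qquad\text{for every }y\in R^m.$$

Any other norm gives the same notion. In particular, $\|y\|\le(\max_i\|e_i\|)\,\|y\|_1$ by the triangle inequality, so stability in any norm implies the condition above.

DEFINITION 3. A vector $u\ge0$ is an *optimal multiplier vector* if some minimizer $x$ of $f+u^tg$ over $X$ satisfies $g(x)\le0$ and $u^tg(x)=0$.

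**2.2. Optimality.** The first theorem will be a by-product.

THEOREM 1 (Optimality). *Suppose that the optimal value of* (P) *is attained. Then stability is necessary and sufficient for the existence of an optimal multiplier vector, and these vectors are the negatives of the subgradients of $v$ at $0$.*

**2.3. Duality.**

THEOREM 2 (Weak duality). *For every $u\ge0$ we have $d(u)\le p$.*

Indeed, each feasible $x$ satisfies

$$d(u)\le f(x)+u^tg(x)\le f(x),\tag{1}$$

and we may take the infimum over such $x$. The main theorem is the following.

THEOREM 3 (Strong duality). *Let* (P) *be stable. Then:*

(a) *the supremum in* (D) *is attained;*

(b) *this supremum equals $p$;*

(c) *the optimal solutions of* (D) *are exactly the vectors $u$ for which $-u$ is a subgradient of $v$ at $0$;*

(d) *for any optimal solution $u$ of* (D), *a point $x\in X$ is optimal in* (P) *if and only if it minimizes $f+u^tg$ over $X$ and satisfies $g(x)\le0$ and $u^tg(x)=0$.*

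## 3. Proof of the strong duality and optimality theorems

One lemma is needed.

LEMMA 1. *Let $F$ and $h$ be real-valued convex functions on $X$, and let $M\ge0$. If $F+Mh^+\ge0$ on $X$, then $F+ch\ge0$ on $X$ for some $c\in[0,M]$.*

*Proof.* By hypothesis, $F\ge0$ wherever $h\le0$. Points with $h=0$ therefore impose no condition on $c$. At all other points put $r=-F/h$. The conclusion asks for a number $c$ that is an upper bound of $A$ and a lower bound of $B$, where

$$A=\{0\}\cup\{r(x):h(x)>0\},\qquad B=\{M\}\cup\{r(z):h(z)<0\}.$$

Thus $c=\sup A$ will do, provided that no member of $A$ exceeds a member of $B$.

The inequalities $0\le M$, $r(x)\le M$ and $0\le r(z)$ restate the hypothesis. It remains to show that $r(x)\le r(z)$ when $h(x)>0>h(z)$. Choose $\lambda\in(0,1)$ with $\lambda h(x)+(1-\lambda)h(z)=0$, and let $w=\lambda x+(1-\lambda)z\in X$. Convexity gives $h(w)\le0$, and hence

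$$0\le F(w)\le\lambda F(x)+(1-\lambda)F(z)=\lambda h(x)\,[r(z)-r(x)].$$

Since $\lambda h(x)>0$, the lemma follows. ∎

*Proof of Theorem 3.* Each $x\in X$ satisfies $g(x)\le y$ for $y=(g_1^+(x),\dots,g_m^+(x))^t$. Hence $f(x)\ge v(y)\ge p-M\|y\|_1$, that is,

$$f-p+Mg_1^++\cdots+Mg_m^+\ge0\quad\text{on }X.\tag{2}$$

For $k=1,\dots,m$ in turn, replace $Mg_k^+$ in this inequality by $u_kg_k$, with $u_k\in[0,M]$, by applying Lemma 1 to $h=g_k$ and the sum of all the other terms,

$$F_k=f-p+\sum_{i<k}u_ig_i+\sum_{i>k}Mg_i^+.$$

This sum is convex, because its coefficients are nonnegative and each $g_i^+$ is a maximum of two convex functions. After the last replacement,

$$u\ge0\qquad\text{and}\qquad f+u^tg\ge p\ \text{ on }X.\tag{3}$$

(a), (b). The vector just constructed has $d(u)\ge p$. By Theorem 2 it is optimal in (D), with value $p$. Consequently the optimal solutions of (D) are exactly the vectors satisfying (3).

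(c). By the definition of $v$, the vector $-u$ is a subgradient at $0$ if and only if $f(x)+u^ty\ge p$ whenever $x\in X$ and $y\ge g(x)$. This follows from (3). Conversely it implies (3): taking $y=g(x)$ gives $f+u^tg\ge p$, and taking $y=g(x)+se_i$ with $x$ fixed and $s$ large excludes $u_i<0$.

(d). Let $u$ be optimal in (D), so that $d(u)=p$. A feasible $x$ is optimal exactly when the two ends of (1) agree, that is, when both inequalities in (1) are equalities. The first equality says that $x$ minimizes $f+u^tg$ over $X$, and the second says that $u^tg(x)=0$. ∎

*Proof of Theorem 1.* Let $x^*$ solve (P), so that $p$ is finite. If $u$ satisfies (3), then (1) holds with equality throughout at $x^*$, and $u$ is an optimal multiplier vector. Conversely, if $u$ and $x$ are as in Definition 3, then $d(u)=f(x)\ge p$, which gives (3). The argument for (c) used only the finiteness of $p$, so it identifies these vectors with the negatives of the subgradients.

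If (P) is stable, we have seen that (3) has a solution. If (3) has a solution $u$, then $v(y)\ge p-u^ty\ge p-M\|y\|_1$ for any $M>\max_iu_i$, and (P) is stable. ∎

## 4. Geometrical interpretation and an example

Plot the points $(\xi,\eta)=(h(x),F(x))$, $x\in X$, in the plane. The hypothesis of Lemma 1 places them on or above the broken line $\eta=-M\xi^+$. The conclusion places them on or above a straight line $\eta=-c\xi$. To find it, turn the horizontal axis clockwise about the origin just far enough to clear the points on the right. No point on the left can then lie below the line, since $r(x)\le r(z)$. The proof uses only this planar picture, however many constraints there are.

A more obvious induction would absorb $g_2,\dots,g_m$ into $X$, choose a multiplier for $g_1$, and continue. This can fail for a stable program. Take

$$X=R,\qquad f(x)=-x,\qquad g_1(x)=x,\qquad g_2(x)=x^2.$$

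Here $p=0$ and $v(y)\ge-y_1$, so (P) is stable with $M=1$. Absorbing the second constraint shrinks $X$ to $\{0\}$, and $u_1=0$ is then a legitimate multiplier for the first. But this choice cannot be completed: for every $u_2\ge0$, the function $-x+u_2x^2$ is negative at small positive $x$.

The construction of § 3 instead uses $F_1(x)=-x+x^2$ on all of $R$. It gives $u_1=\sup_{x>0}(1-x)=1$, and then $F_2=0$ and $u_2=0$. In general, the penalties ensure that the program left after each step is still stable, with the same constant $M$.

## 5. Additional results

**5.1. Two other routes to the penalty inequality.** Geoffrion also defines stability by directional derivatives [7, Definition 6′]. Applied in the direction $(1,\dots,1)$, that definition gives condition (i) below. Condition (ii) is Slater's. Both are known to imply stability, and the argument for (ii) is essentially Zangwill's [16]. We include the proofs to show that Theorem 3 needs no separation argument under these hypotheses either.

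THEOREM 4. *Let $p$ be finite. Then* (P) *is stable if either of the following holds:*

(i) *there are $M,\delta>0$ such that $v(\theta,\dots,\theta)\ge p-M\theta$ for $0\le\theta\le\delta$;*

(ii) *there are $x^0\in X$ and $\delta>0$ such that $g_i(x^0)\le-\delta$ for all $i$.*

*Proof.* It suffices to prove (2) for some $M>0$, since $g(x)\le y$ implies $\sum_ig_i^+(x)\le\|y\|_1$. Fix $x\in X$ and put $s=\sum_ig_i^+(x)$.

Under (i), choose $\lambda\in(0,1)$ with $\lambda s\le\delta$. For each feasible $z$, the point $w=\lambda x+(1-\lambda)z$ has $g_i(w)\le\lambda s$ for all $i$. Therefore

$$p-M\lambda s\le f(w)\le\lambda f(x)+(1-\lambda)f(z).$$

Taking the infimum over feasible $z$ and simplifying gives $f(x)+Ms\ge p$.

Under (ii), the point $(\delta x+sx^0)/(\delta+s)$ is feasible. Hence $(\delta+s)p\le\delta f(x)+sf(x^0)$, and (2) holds for every positive $M\ge(f(x^0)-p)/\delta$. ∎

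**5.2. The dual solution produced.** The proof of Theorem 3 defines its solution by the recursion

$$u_k=\sup\Big(\{0\}\cup\{-F_k(x)/g_k(x):x\in X,\ g_k(x)>0\}\Big),\qquad k=1,\dots,m.\tag{4}$$

THEOREM 5. *If* (P) *is stable with constant $M$, then* (4) *gives the lexicographically smallest optimal solution of* (D) *among those in $[0,M]^m$.*

*Proof.* Let $u'\in[0,M]^m$ be another optimal solution, and let $k$ be the first index with $u'_k\ne u_k$. Since $Mg_i^+\ge u'_ig_i$ for every $i$,

$$F_k+u'_kg_k\ge f-p+(u')^tg\ge0\quad\text{on }X.$$

Thus $u'_k$ is an upper bound of the set in (4), and so $u'_k>u_k$. ∎

## 6. Relations to previous proofs

Theorems 1–3 are known, as are inequality (2) and the device of placing a number between two families of ratios. The contribution here is the induction that joins the last two: the untreated constraints stay in the objective as exact penalties, so that the case of one constraint implies the general case. We know of no earlier proof of Theorem 3 arranged in this way, although so elementary an argument may have been noticed before.

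Simplicity is partly a matter of judgment. In the comparisons below we count what must be established when a proof is written out from the definitions. None of the results cited in this section was used above.

**6.1. Separation: Gale [6], Geoffrion [7] and Rockafellar [13].** The proof in [7], whose key lemma follows Gale, obtains a dual solution in five steps:

1. It proves that $v$ is convex.
2. It forms two disjoint convex sets in $R^{m+1}$.
3. It invokes the separation theorem.
4. It shows that the hyperplane is not vertical, and normalizes it to a subgradient.
5. It converts the subgradient into a solution of (D).

The treatment in [13, §§ 23, 29] likewise rests on the convexity of $v$ and on supporting hyperplanes. Only the fifth step has a counterpart here, namely the proof of (c), and it is not needed for (a), (b) or (d). The first four steps, together with the proof of the separation theorem, are replaced by Lemma 1 and its repeated application to (2). Our deductions of (c) and (d) are the standard ones, condensed.

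**6.2. Extension of linear functionals: Helly [9] and Simons [14].** The shortest earlier route known to us is through Simons's Hahn–Banach–Lagrange theorem. Applied to the sublinear functional $S(y)=M\sum_iy_i^+$, it leads from (2) to (3) at once, but it contains the whole difficulty. To prove it in this case one introduces a functional such as

$$T(y)=\inf_{x\in X,\ \lambda>0}\big[S(y+\lambda g(x))+\lambda(f(x)-p)\big].$$

One checks that $T$ is finite and sublinear, obtains a linear minorant from the Hahn–Banach theorem, and recovers (3) from that minorant. In $R^m$, the elementary proof of the Hahn–Banach theorem itself consists of $m$ one-dimensional extensions by Helly's argument, each placing a number between two families of bounds.

Lemma 1 is an adaptation of Helly's argument and is about as long. The passage from (2) to (3) in § 3 therefore costs about as much as the finite-dimensional Hahn–Banach theorem alone. The construction of $T$, the verification of its properties and the return to the program are all saved.

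**6.3. Elimination and induction: Basu, Martin and Ryan [1] and Kneser [10].** Convex duality has been obtained without separation before. The closest work in this respect is [1], which extends Fourier–Motzkin elimination to semi-infinite linear systems, develops their duality theory, and applies it to convex programs. Voorneveld [15] uses elimination to prove the minimax theorem for matrix games.

Condition (3) is a semi-infinite linear system in $u$, and our comparison of $A$ with $B$ is the Fourier–Motzkin test for one unknown. Full elimination would generate systems indexed by pairs of points, then by pairs of pairs, and would end with back-substitution. None of this is needed here. Convexity turns each pair into a single point of $X$, and the penalties allow each $u_k$ to be fixed permanently when it is reached.

Induction on the number of functions is also an old method for minimax theorems [10]. Rischel [12] gives a recent inductive proof for continuous convex-concave functions on compact convex sets, hypotheses that Theorem 3 does not supply.

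**6.4. Penalty functions: Eremin [5], Zangwill [16] and Burke [3], [4].** The penalty in (2) is that of Eremin and Zangwill. Bertsekas [2] relates its exactness to multipliers for convex programs. Burke [3] proves the equivalence of exact penalization with calmness, the counterpart of stability in nonconvex programming, and in [4] develops multiplier theory from exact penalties. The idea of starting from (2) belongs to this literature. Peng, Kasimbeyli, Flores-Bazán and Yao [11] have recently used an inequality of the same kind to characterize strong duality for the sharp augmented Lagrangean without convexity.

Penalties also yield elementary proofs of multiplier rules by passage to a limit along minimizers of penalized problems, as in Haeser and Santos [8]. Such proofs start from a local solution of a smooth problem satisfying a constraint qualification, and so do not give Theorem 3 as stated.

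## 7. Opportunities for further research

The induction depends on the penalty being a finite sum with one scalar term per constraint. That is the full setting of Theorem 3, but it leaves out general cone constraints and infinite families of constraints, where separation and Hahn–Banach methods remain available. It would be interesting to find an equally direct exchange argument for semidefinite constraints.

Formula (4) also presupposes knowledge of $p$ and $M$, as well as exact suprema. Whether an approximate version is useful for computation is a question we have not examined.
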